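# Certification of zeros of singular systems and a conditional limit to the Smale point estimate theory

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the derivative of a system is not surjective, the known point estimates for Gauss-Newton's method guarantee a least squares solution but not a zero. We study the cost of certifying a zero in the Blum-Shub-Smale model over the reals. Suppose that tests of polynomial cost certify a set of positive measure in an explicit family of well-conditioned quadratic systems. We prove that nonzero multiples of $k!$ can then be computed with $(\log k)^{O(1)}$ ring operations. Thus no such tests exist under the Shub-Smale hypothesis on factorials, even if all strict inequalities are free or if randomization is allowed. Under the $\tau$-conjecture the cost is exponential. For generic systems of $m+1$ quadrics in $m$ unknowns, we prove an $\alpha$-theorem which shows that nonuniform certification in polynomial time is possible exactly when the resultant has multiples of polynomial complexity. As by-products, the Shub-Smale hypothesis implies that $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$ and that semidefinite feasibility is not in $\mathrm P_{\mathbb R}$.

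**Keywords:** Gauss-Newton's method; Point estimates; Overdetermined systems; Certification; $\tau$-conjecture.

## 1 Introduction

Consider an analytic operator $F:\Omega\subseteq\mathbb R^m\to\mathbb R^l$ with derivative $DF$. A numerical method for the equation
$$F(x)=0\tag{1.1}$$
stops at a point $x_0$ where $F$ is small. One would like to deduce from the data at $x_0$ that (1.1) has a solution nearby.

For $m=l$ and invertible $DF(x_0)$, this is achieved by Smale's $\alpha$-theory [22]. Its test consists of one inequality, which holds at all points close to a nonsingular zero. For polynomial systems, a sufficient form of the inequality can be checked with polynomially many arithmetic operations; see [4, 13]. Shub and Smale [21] obtained the corresponding theory for surjective derivatives by means of Gauss-Newton's method
$$x_{j+1}=x_j-DF(x_j)^\dagger F(x_j),\qquad j=0,1,\dots,\tag{1.2}$$
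where $\dagger$ denotes the Moore-Penrose inverse.

Much work has been devoted to derivatives that are not surjective. Dedieu and Shub [9] treated injective derivatives, and Dedieu and Kim [8] derivatives of constant rank. Li, Hu and Wang [15] gave unified criteria of Kantorovich and Smale type for constant rank systems satisfying the condition
$$\|DF(y)^\dagger(I-DF(x)DF(x)^\dagger)F(x)\|\le\kappa\|x-y\|\quad\text{for all }x,y\in\Omega,\tag{1.3}$$
with $0\le\kappa<1$, which had been studied by Häußler [14].

These criteria yield a zero of $DF(\cdot)^\dagger F(\cdot)$, and do not tell whether it solves (1.1). Hauenstein and Sottile [13, Section 3] point out this gap and describe the certification of overdetermined systems as an open problem. The methods found since then use global information, such as an exact rational univariate representation [1] or counts of solutions [10]. Obtaining this information can be exponentially expensive in $m$.

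Strict inequalities alone cannot close the gap, since a small perturbation destroys the zero. However, exact conditions, such as conditions on ranks, are also available in the Blum-Shub-Smale (BSS) model. The question is whether estimates together with some cheap exact conditions can certify a zero.

In the present paper we answer this question negatively, under a hypothesis of Shub and Smale [20]. For an integer or an integer polynomial $f$, let $\tau(f)$ be the least number of additions, subtractions and multiplications needed to obtain $f$ from $1$ and the variables. The hypothesis says that factorials are *ultimately hard*:

**(H)** There are no nonzero integers $m_k$ with $\tau(m_k\,k!)\le(\log k)^{O(1)}$ as $k\to\infty$.

The *$\tau$-conjecture*, which is Smale's fourth problem [23], says that a nonzero $f\in\mathbb Z[t]$ has at most $(1+\tau(f))^{O(1)}$ integer zeros. Each of the two statements implies $\mathrm P_{\mathbb C}\neq\mathrm{NP}_{\mathbb C}$ [20].

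Our main result, Theorem 4.1, concerns the systems
$$F_{a,b}(x)=\Big(\frac{x_1^2-a_1}2,\ \dots,\ \frac{x_n^2-a_n}2,\ \frac{x_1+\dots+x_n-b}n\Big),\qquad x\in\mathbb R^n.\tag{1.4}$$
*Under (H), there are no sound tests of cost polynomial in $n$ that certify, for every $n$, a set of positive measure of pairs formed by a consistent system (1.4) and a point. Under the $\tau$-conjecture the cost is $2^{\Omega(n)}$.* The points may be arbitrarily close to the zero, and the systems may have condition number at most $4$.

In section 3 we relate the cost of certification to the complexity of polynomials vanishing on the consistent systems, and we prove a matching $\alpha$-theorem for generic quadratic systems. The lower bound is proved in section 4. Section 5 contains applications. In particular, for $\kappa=0$ in (1.3), one rank computation decides whether the limit of (1.2) is a zero of $F$. For every $\kappa>0$, under (H), no BSS machine decides this in polynomial time. We also treat generic quadratic systems under a cryptographic assumption, multiple zeros, and semidefinite feasibility.

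Several ingredients are known. Extracting a vanishing polynomial from a decision procedure is standard [5, 7, 19, 20], and so is the elimination of constants [4, Chapter 7]. The second moment argument for subset sums goes back to Erdős and Rényi [11]. The connection between short programs and factoring is discussed in [6, 16].

The decision problem used in [20] is solved by bisection once inequalities are allowed, so that argument does not apply over $\mathbb R$. What is added here is the use of (1.4). Inequalities can isolate the branch $b=\sum\sqrt{a_i}$, but a polynomial that vanishes on it also vanishes on all $2^n$ conjugate branches. The substitution $a_i=u_i^2$ then makes all these branches rational without annihilating the polynomial.

The lower bound counts rational operations on real data. It does not settle the bit complexity for rational coefficients, and it does not cover machines with exact root extraction; see subsection 5.5.

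## 2 Preliminaries

Norms are Euclidean or spectral, and $\|\cdot\|_1$ is the sum of the absolute values of the entries of a vector or matrix. We fix a finite set $\Lambda\subset\mathbb R$ of constants throughout. The quantity $\tau_\Lambda(Q)$ is defined like $\tau(Q)$, with the elements of $\Lambda$ allowed as additional starting values.

By induction on the length of a program, an integer polynomial $R$ with $\tau(R)\le s$ satisfies
$$\deg R\le2^s,\qquad |R(c)|\le K^{2^s}\quad\text{for complex $c$ and }K\ge\max\{2,\|c\|_\infty\}.\tag{2.1}$$
Its coefficients have modulus at most $2^{2^s}$. For a positive integer $N$ we have $\tau(N)\le2\log_2N$.

We also use the Schwartz-Zippel lemma [18]: a nonzero polynomial of degree $d$ over a field vanishes on at most a fraction $d/|S|$ of a finite grid $S\times\dots\times S$.

A polynomial system is called *inconsistent* if it has no complex zero.

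**Definition 2.1.** A *family* $\mathcal F$ in $m$ unknowns consists of polynomial systems $F_c:\mathbb R^m\to\mathbb R^l$ depending affinely on $c\in\mathbb R^\nu$, together with a polynomial map $\varphi:\mathbb R^\mu\to\mathbb R^\nu$ with integer coefficients. We require that each $F_{\varphi(z)}$ have a real zero, and that the inconsistent systems be dense in $\mathbb R^\nu$.

A *relation* of $\mathcal F$ is a nonzero $R\in\mathbb Z[c]$ with $R\circ\varphi=0$. The least value of $\tau(R)$ over all relations is denoted by $\tau(\mathcal F)$.

Relations exist because the image of $\varphi$ has empty interior. Two families will be used.

* The family $\mathcal S_n$ consists of the systems (1.4), with $c=(a,b)$ and
$$\varphi(u)=(u_1^2,\dots,u_n^2,\ u_1+\dots+u_n).\tag{2.2}$$
For each $a$, all but finitely many $b$ give an inconsistent system.
* For $l>m$, the family $\mathcal Q_{m,l}$ consists of all systems of $l$ polynomials of degree at most two in $m$ unknowns, identified with their coefficient vectors. Here $\varphi(H,\zeta)=H-H(\zeta)$, where $H$ is a system without constant terms and $\zeta\in\mathbb R^m$.

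The relations of $\mathcal Q_{m,m+1}$ are the nonzero multiples in $\mathbb Z[c]$ of the resultant. Indeed, the resultant is irreducible, and its zero set is the Zariski closure of the set of systems having a zero [12, Chapters 3 and 13].

An *input* is a pair $(c,x)\in\mathbb R^\nu\times\mathbb R^m$. It is called inconsistent if $F_c$ is. We consider two kinds of tests.

A *point criterion of cost at most $T$* is a condition
$$(c,x)\in U,\qquad Q_1(c,x)=\dots=Q_j(c,x)=0,\tag{2.3}$$
where $U$ is an arbitrary open set and $\tau_\Lambda(Q_i)\le T$ for each $i$. Nothing is charged for $U$. It may express strict inequalities between any continuous quantities, such as singular values and norms of higher derivatives.

A *machine* is a BSS machine over $\mathbb R$ [4] with constants in $\Lambda\cup\{0,1\}$. Each arithmetic operation $+,-,\times,/$ and each sign test is one step. The machine may also toss fair coins, and it never divides by zero.

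**Definition 2.2.** Let $T\ge1$ be an integer. An input is *certifiable at cost $T$* if it has a neighborhood $V$ for which one of the following holds.

(a) Some point criterion of cost at most $T$ holds at this input, and holds at no inconsistent input in $V$.

(b) Some machine accepts this input within $T$ steps with probability at least $2/3$, and accepts each inconsistent input in $V$ within $T$ steps with probability at most $1/3$.

This notion is deliberately weak. Soundness is required only near the input. The test may depend on the input, so binary advice and binary witnesses are included.

**Definition 2.3.** Let $Y_T$ be the set of $(z,x)$ for which $(\varphi(z),x)$ is certifiable at cost $T$. Let $Z_T$ be the set of $z$ such that $(z,x)\in Y_T$ for some $x$ whose coordinates are quotients of integers of modulus less than $2^T$. The family is *partly certifiable at cost $T$* if $Y_T$ or $Z_T$ is not a Lebesgue null set.

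The set $Y_T$ corresponds to tests that, like Smale's, accept the points near a zero. The set $Z_T$ corresponds to certificates in which a rational approximation is chosen for the given system.

We end this section by eliminating constants and auxiliary variables.

**Lemma 2.1.** *There is a constant $C_0$, depending only on $\Lambda$, with the following property. Let $Q\in\mathbb R[c,y_1,\dots,y_j]$ be nonzero, with $j\ge0$ and $\tau_\Lambda(Q)\le T$, where $T\ge1$. If $Q(\varphi(z),y)\equiv0$, then $\tau(\mathcal F)\le C_0(j+1)T$.*

*Proof.* Let $w$ be a transcendence basis of $\mathbb Q(\Lambda)$, and let $\theta$ be a primitive element of this field over $\mathbb Q(w)$, of degree $D$. After multiplying $\theta$ by an element of $\mathbb Z[w]$, we may assume that its monic minimal polynomial has coefficients in $\mathbb Z[w]$. Then $A=\mathbb Z[w,\theta]$ is free over $\mathbb Z[w]$ with basis $1,\theta,\dots,\theta^{D-1}$. Every element of $\Lambda$ is a quotient of two elements of $A$.

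Run the program for $Q$ on fractions with numerator in $A[c,y]$ and denominator in $A\setminus\{0\}$, storing both by their coordinates in this basis. Each step takes a bounded number of ring operations in $\mathbb Z[w,c,y]$. We obtain $Q_0,\dots,Q_{D-1}\in\mathbb Z[w,c,y]$ such that $\sum Q_i\theta^i$ is a nonzero constant multiple of $Q$. With $w$ regarded as a list of variables, $\tau(Q_i)\le C_1T$, where the integer $C_1$ depends only on $\Lambda$.

Some $Q_i$ is nonzero. Since $\varphi$ has integer coefficients, comparison of coordinates gives $Q_i(w,\varphi(z),y)\equiv0$. By (2.1), we can substitute integers from $\{1,\dots,2^{C_1T}+1\}$ for $w$ and $y$ so that $Q_i$ remains nonzero. Each integer costs at most $2(C_1T+1)$ operations, and the resulting polynomial is a relation. ∎

## 3 Certification criteria and relations

We first show that every test contains a relation.

**Theorem 3.1.** *There is a constant $C$, depending only on $\Lambda$, such that the following holds for each family $\mathcal F$ in $m$ unknowns. If $CmT<\tau(\mathcal F)$, then $Y_T$ and $Z_T$ are contained in proper algebraic subsets. In particular, if $\mathcal F$ is partly certifiable at cost $T$, then*
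$$\tau(\mathcal F)\le CmT.\tag{3.1}$$

*Proof.* Take $C=28C_0$. Let $\mathcal P$ be the finite set of polynomials $Q(c,x)$ with $\tau_\Lambda(Q)\le5T$. We claim that an input $(c,x)$ is not certifiable at cost $T$ if
$$Q\in\mathcal P,\quad Q(c,x)=0\quad\Longrightarrow\quad Q(\cdot,x)\equiv0.\tag{3.2}$$

Assume (3.2). For all $c'$ near $c$, every member of $\mathcal P$ has the same sign ($+$, $-$ or $0$) at $(c',x)$ as at $(c,x)$. Such $c'$ can be chosen inconsistent and arbitrarily close to $c$. A point criterion of cost at most $T$ that holds at $(c,x)$ therefore holds at inconsistent inputs arbitrarily nearby. This excludes (a).

For (b), fix the outcomes of the coin tosses and keep numerators and denominators separately. One arithmetic operation takes at most four ring operations. Hence every value computed in the first $T$ steps is a quotient of two members of $\mathcal P$, with denominator nonzero at the input. By induction on the steps, the machine follows the same path at $(c,x)$ and at $(c',x)$. The two acceptance probabilities are equal, and the claim follows.

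Now let $Q\in\mathcal P$ be nonzero. Since $5C_0(m+1)T<\tau(\mathcal F)$, Lemma 2.1 shows that $Q(\varphi(z),x)$ is a nonzero polynomial in $(z,x)$. Outside the zero sets of these finitely many polynomials, (3.2) holds at $(\varphi(z),x)$. This proves the assertion on $Y_T$.

Finally, let $x$ be one of the finitely many rational points in Definition 2.3, and let $Q\in\mathcal P$ satisfy $Q(\cdot,x)\not\equiv0$. The numerators and denominators of $x$ cost at most $2m(2T+2)\le8mT$ operations. Running the program for $Q$ on fractions costs at most $20T$ more. Thus a nonzero constant multiple of $Q(\cdot,x)$ has $\tau_\Lambda\le28mT$. Lemma 2.1 with $j=0$ gives $Q(\varphi(\cdot),x)\not\equiv0$. As before, $Z_T$ lies in the union of the zero sets of these polynomials. ∎

Conversely, any relation of $\mathcal Q_{m,m+1}$ yields an $\alpha$-theorem. The difficulty is that a relation may have extraneous factors and may contain the resultant to an exponentially high power. We deal with this by counting zeros in one complex variable.

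Write $F=(G,g)$, where $G$ consists of the first $m$ equations. Let $R$ be a relation with $\tau(R)\le s$, and let $\mathbf e$ be the constant system $(0,\dots,0,1)$. The systems $\varphi(H,\zeta)-t\mathbf e$ are exactly those for which $G$ has a real zero, and they contain a nonempty open set. Hence there are an integer $e$ with $1\le e\le2^s$ and a polynomial $S$ such that
$$R(\varphi(H,\zeta)-t\mathbf e)=t^eS(H,\zeta,t),\qquad S(H,\zeta,0)\not\equiv0.\tag{3.3}$$

Let $K$ be $2$ plus the sum of the absolute values of the coefficients of $F$. When $DG(x)$ is invertible, put
$$\bar\beta=\|DG(x)^{-1}G(x)\|_1,\qquad\bar\alpha=K\bar\beta\,\|DG(x)^{-1}\|_1,$$
$$r=|g(x)|+2\bar\beta\,\|Dg(x)\|_1+4K\bar\beta^2.$$

Recall Smale's theorem [22] for a quadratic system. Set $\beta=\|DG(x)^{-1}G(x)\|$ and $\gamma=\frac12\|DG(x)^{-1}D^2G\|$. If $\beta\gamma<1/8$, then $x$ is an approximate zero of $G$: the $j$-th Newton step has length at most $2^{1-2^j}\beta$ for $j\geq 0$. In particular, the iterates converge to a zero within distance $2\beta$ of $x$.

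**Theorem 3.2.** *Let $F=(G,g)\in\mathcal Q_{m,m+1}$. Suppose that $DG(x)$ is invertible and that*
$$\bar\alpha<\tfrac18,\qquad0<r<\tfrac12,\qquad R(F)=0,\qquad|R(F-r\mathbf e)|>K^{2^s}(4r)^{e+1}.\tag{3.4}$$
*Then $x$ is an approximate zero of $G$, and the associated zero is a zero of $F$.*

*Given $e$ and a program for $R$, these conditions can be checked with $O(m^3+s)$ arithmetic operations and sign tests. For almost every $(H,\zeta)$, they hold for $F=\varphi(H,\zeta)$ and all $x\ne\zeta$ sufficiently close to $\zeta$.*

*Proof.* We have $\|D^2G\|\le2K$ and $\|D^2g\|\le2K$, so $\beta\gamma\le\bar\alpha$. Smale's theorem gives a zero $\zeta$ of $G$ with $\|\zeta-x\|\le2\bar\beta$. By Taylor's formula, $t_1=g(\zeta)$ satisfies $|t_1|\le r$.

Put $q(t)=R(F-t\mathbf e)$. Since $F=\varphi(F-F(0),\zeta)+t_1\mathbf e$, formula (3.3) shows that $(t-t_1)^e$ divides $q$. Suppose that $t_1\ne0$. As $q(0)=0$, we can write
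$$q(t)=t(t-t_1)^ep(t)$$
with a polynomial $p$. On the complex unit circle, $|q|\le K^{2^s}$ by (2.1), and $|t-t_1|\ge1/2$. The maximum principle gives $|p(r)|\le2^eK^{2^s}$. Consequently,
$$|q(r)|\le r(2r)^e\,2^eK^{2^s}\le K^{2^s}(4r)^{e+1},$$
which contradicts (3.4). Hence $g(\zeta)=0$.

The quantities $K,\bar\alpha,\bar\beta,r$ cost $O(m^3)$ operations. The two values of $R$ cost $O(s)$, and so do the powers, by repeated squaring.

For almost every $(H,\zeta)$, the matrix $DG(\zeta)$ is invertible and $S(H,\zeta,0)\ne0$. Let $F=\varphi(H,\zeta)$, so that $R(F)=0$. As $x\to\zeta$ with $x\neq\zeta$, we have $\bar\alpha\to0$ and $0<r\to0$. Since $R(F-r\mathbf e)=r^eS(H,\zeta,r)$, the last inequality in (3.4) eventually holds. ∎

The two theorems give the following equivalence, which needs no hypothesis.

**Corollary 3.1.** *The following assertions are equivalent.*

(i) *The families $\mathcal Q_{m,m+1}$ are partly certifiable at cost $m^{O(1)}$.*

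(ii) *The resultant of $m+1$ quadrics has a nonzero multiple $R_m\in\mathbb Z[c]$ with $\tau(R_m)=m^{O(1)}$.*

(iii) *For each $m$ there is a deterministic machine with $m^{O(1)}$ steps having two properties. It accepts $(F,x)$ only if $x$ is an approximate zero of $G$ whose associated zero is a zero of $F$. For almost every $F=\varphi(H,\zeta)$, it accepts all $x\neq\zeta$ near $\zeta$.*

*Proof.* Theorem 3.1 shows that (i) implies (ii), and Theorem 3.2 that (ii) implies (iii). In (iii), the accepted triples $(H,\zeta,x)$ form a semialgebraic set, which has positive measure by Fubini's theorem. This gives (i). ∎

## 4 Lower bound for certification

Throughout this section, $n\ge2$ and $k=\lfloor2^{n/2-1}\rfloor$. We write $u^2=(u_1^2,\dots,u_n^2)$ and
$$W(u,t)=\prod_{\varepsilon\in\{-1,1\}^n}(t-\varepsilon_1u_1-\dots-\varepsilon_nu_n).\tag{4.1}$$
Two lemmas are needed for the main theorem.

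**Lemma 4.1.** *Let $A$ be $\mathbb Z$ or $\mathbb R[x]$. Let $Q\in A[a,b]$ be nonzero and satisfy $Q(u^2,u_1+\dots+u_n)\equiv0$. Then $Q(u^2,t)$ is a nonzero multiple of $W$ in $A[u,t]$.*

*Proof.* The substitution $a=u^2$ sends distinct monomials to distinct monomials, so $Q(u^2,t)\ne0$. Replacing each $u_i$ by $\varepsilon_iu_i$ in the assumed identity gives $Q(u^2,\sum\varepsilon_iu_i)\equiv0$. Thus, as a polynomial in $t$ over the integral domain $A[u]$, $Q(u^2,t)$ has the $2^n$ distinct roots $\sum\varepsilon_iu_i$. ∎

**Lemma 4.2.** *Let $s=\tau(\mathcal S_n)$. Then the following assertions hold.*

(i) *There is a nonzero $f\in\mathbb Z[t]$ with at least $2^n$ distinct integer zeros and $\tau(f)\le14ns$.*

(ii) *There is a nonzero integer $M$ divisible by $k!$ with $\tau(M)\le14ns$.*

*Proof.* Let $R$ be a relation with $\tau(R)=s$, and put $P(u,t)=R(u^2,t)$. By Lemma 4.1, $P$ is a nonzero multiple of $W$ in $\mathbb Z[u,t]$. By (2.1), it follows that $s\ge n$ and $\deg P\le2^{s+1}$.

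Let $N=2^{2s+4}$, and choose $u_1,\dots,u_n,t_0$ independently and uniformly in $\{1,\dots,N\}$. We show that, with positive probability,

1. $P(u,t_0)\ne0$;
2. the $2^n$ integers $\sum\varepsilon_iu_i$ are distinct;
3. every odd prime $p\le k$ divides $W(u,t_0)$.

By the Schwartz-Zippel lemma, the first property fails with probability at most $2^{s+1}/N\le1/32$. Two given signed sums coincide with probability at most $1/N$. Hence the second property fails with probability at most $4^n/(2N)\le1/32$.

For the third property, fix an odd prime $p\le k$, and suppose for the moment that $(u,t_0)$ is uniform in $\mathbb F_p^{n+1}$. Any two of the linear forms $t_0-\sum\varepsilon_iu_i$ are linearly independent over $\mathbb F_p$, since they are distinct and both have coefficient $1$ at $t_0$. Their values are therefore uniform and pairwise independent. The number $X$ of vanishing forms has mean $2^n/p$ and variance at most $2^n/p$. Chebyshev's inequality gives
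$$\operatorname{Prob}(X=0)\le p/2^n.$$

The actual distribution of $(u,t_0)$ modulo $p$ is within total variation distance $(n+1)p/N$ of the uniform one. Summing over $p\le k$ and using $k^2\le2^{n-2}$, we find that the third property fails with probability at most
$$\frac{k^2}{2^n}+\frac{(n+1)k^2}N\le\frac14+\frac1{64}.$$
The three failure probabilities add up to less than $1$.

Fix integers $u,t_0$ with all three properties, and set
$$f(t)=P(u,t),\qquad M=\big(2P(u,t_0)\big)^{2^n}.$$
Both are nonzero, and $f$ vanishes at the $2^n$ signed sums. Every prime $p\le k$ divides $2P(u,t_0)$, while its exponent in $k!$ is less than $k\le2^n$. Hence $k!$ divides $M$.

Finally, computing $u$ and $t_0$, squaring the $u_i$, running the program for $R$, doubling, and squaring $n$ times takes at most
$$2(n+1)(2s+4)+n+s+1+n\le14ns$$
operations. This bounds both $\tau(M)$ and $\tau(f)$. ∎

We can now prove the main theorem.

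**Theorem 4.1.** *Suppose that $\mathcal S_n$ is partly certifiable at cost $T(n)$ for each $n\ge2$. Then for each such $n$ there are a nonzero multiple $M$ of $\lfloor2^{n/2-1}\rfloor!$ and a nonzero $f\in\mathbb Z[t]$ with at least $2^n$ integer zeros such that*
$$\max\{\tau(M),\tau(f)\}\le14\,C\,n^2\,T(n).\tag{4.2}$$
*Consequently, the following assertions hold.*

(i) *Under (H), $T(n)$ is not bounded by any polynomial in $n$.*

(ii) *Under the $\tau$-conjecture, there is $\delta>0$ such that $T(n)\ge2^{\delta n}$ for all large $n$.*

*Proof.* Theorem 3.1 gives $\tau(\mathcal S_n)\le CnT(n)$, and (4.2) follows from Lemma 4.2.

Given an integer $j\ge2$, take $n=2\lceil\log_2j\rceil+2$. Then $j!$ divides $M$. If $T$ is polynomially bounded, then $\tau(M)\le(\log j)^{O(1)}$, contrary to (H). This proves (i).

The $\tau$-conjecture applied to $f$ gives $2^n\le(1+14Cn^2T(n))^{O(1)}$, which proves (ii). ∎

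The next corollary is unconditional. It excludes, for example, criteria whose exact conditions are rank conditions on matrices of polynomial size with entries of polynomial degree.

**Corollary 4.1.** *Consider a criterion (2.3) for $\mathcal S_n$, with arbitrary real polynomials $Q_i$. Suppose that it holds at no inconsistent input, and holds at $(\varphi(u),x)$ for a set of $(u,x)$ of positive measure. Then some $Q_i$ has degree at least $2^n$ in $b$.*

*Proof.* The set $U$ is nonempty and open, so it contains inconsistent inputs. Hence some $Q_i$ is nonzero. The polynomial $Q_i(\varphi(u),x)$ vanishes on a set of positive measure, and therefore identically. Apply Lemma 4.1 with $A=\mathbb R[x]$. ∎

Cheap certification would also have a consequence for factoring integers.

**Corollary 4.2.** *Suppose that the families $\mathcal S_n$ are partly certifiable at cost $n^{O(1)}$. Then there are a polynomial $\sigma(n)$ and Boolean circuits of size $n^{O(1)}$ with the following property. For every prime $p\le2^{n/2-1}$ and a random prime $q$ of $2\sigma(n)$ bits, they compute $p$ from $pq$ with probability $1-o(1)$.*

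*Proof.* Choose a polynomial $\sigma(n)\ge n$ that bounds $\tau(M)$ in (4.2). Then $0<|M|\le2^{2^\sigma}$, so $M$ has at most $2^\sigma$ prime divisors. There are $\Omega(4^\sigma/\sigma)$ primes of $2\sigma$ bits, so $q\nmid M$ with probability $1-o(1)$. In that case $\gcd(M,pq)=p$. The residue of $M$ modulo $pq$ is obtained by running its program modulo $pq$. ∎

## 5 Applications

We begin with Gauss-Newton's method under condition (1.3). The next two subsections concern generic quadratic systems and other kinds of singular zeros. The fourth gives consequences for complexity over the reals.

### 5.1 The limit of Gauss-Newton's method

We recall the Smale type criterion of Li, Hu and Wang [15, Theorem 5.3]. Assume (1.3), $DF(x_0)\ne0$, and $\operatorname{rank}DF(x)\le\operatorname{rank}DF(x_0)$ on $\Omega$. Let $\beta=\|DF(x_0)^\dagger F(x_0)\|$ and $\gamma>0$ satisfy
$$\beta\gamma\le3-\kappa-2\sqrt{2-\kappa}.\tag{5.1}$$
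Let $t^*$ be the least nonnegative zero of
$$h(t)=\beta-(1-\kappa)t+\frac{\gamma t^2}{1-\gamma t}.$$
Assume that the closed ball $\overline B(x_0,t^*)$ lies in $\Omega$ and that, on this ball,
$$\|DF(x_0)^\dagger\|\,\|D^2F(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}.\tag{5.2}$$
Then (1.2) converges to a zero $x^*\in\overline B(x_0,t^*)$ of $DF(\cdot)^\dagger F(\cdot)$.

For $\kappa=0$, the data at $x_0$ determine $F(x^*)$ in a simple way.

**Proposition 5.1.** *Let $\Omega$ be open and connected, and let (1.3) hold with $\kappa=0$. Let $x_0\in\Omega$, and let $x^*\in\Omega$ be a zero of $DF(\cdot)^\dagger F(\cdot)$. Then $F(x^*)=0$ if and only if $F(x_0)\in\operatorname{im}DF(x_0)$.*

*Proof.* Let $E$ be the span of the spaces $\operatorname{im}DF(y)$ for $y\in\Omega$. Put $\rho(x)=(I-DF(x)DF(x)^\dagger)F(x)$. Since $\ker DF(y)^\dagger=(\operatorname{im}DF(y))^\perp$, condition (1.3) gives $\rho(x)\in E^\perp$. Also $F(x)-\rho(x)\in E$.

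Hence $\rho$ is the orthogonal projection of $F$ onto $E^\perp$. Its derivative is zero, so it is constant. Therefore $F(x^*)=\rho(x^*)=\rho(x_0)$. ∎

Now fix $0<\kappa\le1/2$. Write $\mathbf 1=(1,\dots,1)$ and $\Omega=B(\mathbf 1,\kappa/16)\subset\mathbb R^n$. Consider the open set of inputs
$$\mathcal O_{n,\kappa}=\Big\{(a,b,x_0):\ \|x_0-\mathbf 1\|<\frac\kappa{32},\quad\|F_{a,b}(x_0)\|<\frac\kappa{256}\Big\}.$$

**Proposition 5.2.** *Let $(a,b,x_0)\in\mathcal O_{n,\kappa}$ and $F=F_{a,b}$. On $\Omega$, the derivative $DF$ is injective with singular values in $[1/2,2]$. All the hypotheses recalled above hold with $\gamma=1$. The limit $x^*$ is the only zero of $DF(\cdot)^\dagger F(\cdot)$ in $\Omega$.*

*Proof.* The matrix $DF(x)$ consists of $\operatorname{diag}(x)$ and the row $\mathbf 1^T/n$. This gives the bounds on the singular values, and also $\|D^2F\|=1$. Hence (5.2) holds with $\gamma=1$. For $x\in\Omega$,
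$$\|F(x)\|\le\frac\kappa{256}+2\Big(\frac\kappa{16}+\frac\kappa{32}\Big)\le\frac\kappa4.$$

Let $\rho$ be as in the preceding proof. Since $DF(x)^T\rho(x)=0$, we have
$$DF(y)^\dagger\rho(x)=\big(DF(y)^TDF(y)\big)^{-1}\big(DF(y)-DF(x)\big)^T\rho(x).$$
The norm of this vector is at most $4\|x-y\|\,\|F(x)\|\le\kappa\|x-y\|$, which is (1.3).

Next, $\beta<\kappa/128\le1/256$, while the right side of (5.1) exceeds $0.05$. Moreover,
$$h(4\beta)\le-\beta+\frac{16\beta^2}{1-4\beta}\le0.$$
Thus $t^*\le4\beta<\kappa/32$, and $\overline B(x_0,t^*)\subset\Omega$.

Finally, the Hessian of $\frac12\|F\|^2$ is $DF^TDF+\operatorname{diag}(F_1,\dots,F_n)$, which is at least $\frac{1-\kappa}4I$ on $\Omega$. So this function has at most one critical point there. Its critical points are the zeros of $DF^\dagger F$. ∎

**Theorem 5.1.** *Fix $0<\kappa\le1/2$. Under (H), no machine decides in $n^{O(1)}$ steps, with error probability at most $1/3$ on every input in $\mathcal O_{n,\kappa}$, whether the limit of Gauss-Newton's method is a zero of $F_{a,b}$. Under the $\tau$-conjecture, $2^{\Omega(n)}$ steps are necessary.*

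*Proof.* For all $(u,x_0)$ in a neighborhood of $(\mathbf 1,\mathbf 1)$, the input $(\varphi(u),x_0)$ lies in $\mathcal O_{n,\kappa}$. By Proposition 5.2, the limit is then the zero $u$. A deciding machine accepts these inputs and rejects the inconsistent inputs in $\mathcal O_{n,\kappa}$, each with probability at least $2/3$. Thus $Y_T$ contains a nonempty open set, where $T$ is its number of steps. Apply Theorem 4.1. ∎

### 5.2 Generic quadratic systems

The systems (1.4) are quadratic, so Theorem 4.1 is a worst-case bound for quadratic systems. For almost all quadratic systems we need a different hypothesis.

Consider $l$ quadratic polynomials in $m$ unknowns over $\mathbb F_p$. A *planted* system is $H-H(\zeta)$, with $H$ and $\zeta$ chosen uniformly. For $l=O(m)$, the difficulty of distinguishing planted systems from uniformly random ones is an assumption used in multivariate cryptography; see [2]. It is usually made for small fields. Here it is needed for random primes whose length is an arbitrary polynomial in $m$.

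**Theorem 5.2.** *Let $m<l(m)\le m^{O(1)}$. Suppose that the families $\mathcal Q_{m,l(m)}$ are partly certifiable at cost $m^{O(1)}$. Then there are a polynomial $s(m)$ and Boolean circuits of polynomial size with the following properties. For every prime $p$ of $2s(m)$ bits, they accept every system over $\mathbb F_p$ that has a zero in $\mathbb F_p^m$. For a random such prime, they accept a uniformly random system with probability $o(1)$.*

*Proof.* By Theorem 3.1, there is a relation $R$ with $\tau(R)\le s$ for some polynomial $s=s(m)\ge m$. The circuit evaluates $R$ modulo $p$ and accepts if the value is zero. The identity $R(H-H(\zeta))=0$ holds over $\mathbb Z$, and hence over $\mathbb F_p$. This proves the first assertion.

A nonzero coefficient of $R$ has at most $2^s$ prime divisors. Therefore $R$ is nonzero modulo all but a fraction $o(1)$ of the primes of $2s$ bits. For these primes, the Schwartz-Zippel lemma bounds the acceptance probability by $2^s/p\le2^{1-s}$. ∎

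Under that cryptographic assumption, the three assertions of Corollary 3.1 are therefore false.

### 5.3 Rank deficiency and multiple zeros

Adding $j$ unknowns that do not occur in (1.4) leaves the relations unchanged. Hence (i) and (ii) of Theorem 4.1 remain valid for each fixed $j$. The cases $j=1$ and $j=2$ give square and underdetermined systems whose derivative has constant rank $l-1$ near $\mathbf 1$. Thus the lower bound applies as soon as the surjectivity assumed in [21] fails by one dimension.

For isolated multiple zeros, consider the square system
$$\widetilde F_{a,b}(x,y)=\Big(x_1^2-a_1,\ \dots,\ x_n^2-a_n,\ y^2-\sum_ix_i+b\Big).$$
If $(a,b)=\varphi(u)$ and all $u_i\ne0$, then $(u,0)$ is a double zero.

**Corollary 5.1.** *In Definition 2.2, use the inputs $(a,b,x,y)$ and replace "inconsistent" by "$\widetilde F_{a,b}$ has only simple complex zeros". Then (i) and (ii) of Theorem 4.1 hold for the resulting cost of certifying a multiple zero.*

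*Proof.* The Jacobian determinant is $2^{n+1}x_1\cdots x_ny$. On the open set where all $a_i\ne0$, the system $\widetilde F_{a,b}$ therefore has only simple zeros exactly when $F_{a,b}$ is inconsistent. Apart from the null set where some $u_i=0$, the problem is that of $\mathcal S_n$ with one added unknown. ∎

### 5.4 Complexity over the reals

Ramana [17] proved that semidefinite feasibility lies in $\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$, which leaves the question whether it lies in $\mathrm P_{\mathbb R}$. We are not aware of an earlier proof of either of the following implications.

**Corollary 5.2.** *Assume (H) or the $\tau$-conjecture. Then the following assertions hold.*

(i) $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}\cap\mathrm{coNP}_{\mathbb R}$. *In particular,* $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}$.

(ii) *Semidefinite feasibility is not in $\mathrm P_{\mathbb R}$, even for block diagonal problems with blocks of order at most two.*

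*Proof.* Let $L$ be the set of $(a,b)$ with all $a_i>0$ and $\sum\sqrt{a_i}=b$. The square roots can be guessed and verified, so $L$ and its complement are in $\mathrm{NP}_{\mathbb R}$. A machine deciding $L$ accepts $\varphi(u)$ whenever all $u_i>0$, and it rejects every inconsistent system. Taking $\Lambda$ to be its set of constants, we see from Theorem 4.1 that it does not run in polynomial time. This proves (i).

Let all $a_i>0$. Then $(a,b)\in L$ exactly when the following constraints are feasible:
$$\begin{pmatrix}a_i&x_i\\x_i&1\end{pmatrix}\succeq0,\quad\begin{pmatrix}y_i&1\\1&z_i\end{pmatrix}\succeq0\quad(1\le i\le n),\qquad\frac12\sum_i(a_iy_i+z_i)\le b\le\sum_ix_i.$$
Indeed, the matrix constraints give $x_i\le\sqrt{a_i}\le(a_iy_i+z_i)/2$. Both bounds are attained at $x_i=z_i=\sqrt{a_i}$ and $y_i=1/\sqrt{a_i}$. This proves (ii). ∎

### 5.5 Concluding remark

Under (H), the point estimates for singular systems cannot in general be strengthened, at polynomial arithmetic cost, to produce zeros of $F$. The following example shows the mechanism in the smallest case.

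**Example 5.1.** For $n=2$, the polynomial $R(a,b)=(b^2-a_1-a_2)^2-4a_1a_2$ is a relation. Near $(a_1,a_2,b)=(1,1,2)$, the equation $R=0$ says exactly that $b=\sqrt{a_1}+\sqrt{a_2}$, so it gives a valid criterion there. The same polynomial, evaluated far from this neighborhood, gives
$$R(1,4,t)=(t-3)(t-1)(t+1)(t+3).$$
A criterion intended for one zero thus carries the information about all four zeros of the square subsystem.

Three restrictions should be kept in mind.

First, the superpolynomial bounds on cost are conditional. By the proof of Corollary 5.2, an unconditional version of Theorem 4.1(i) would prove $\mathrm P_{\mathbb R}\ne\mathrm{NP}_{\mathbb R}$.

Second, norms, roots and singular values may occur freely in strict inequalities, but exact conditions must be computed by rational operations. A machine with exact square roots solves (1.4) directly, and we prove no lower bound for such machines.

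Third, the bounds concern operation counts that do not depend on the number of digits of the coefficients. In this sense they also apply to rational inputs, because the exceptional sets in Theorem 3.1 are algebraic. If the cost may grow with the bit length, the particular systems (1.4) are tractable [3, 24]. The bit complexity of certifying general overdetermined systems over $\mathbb Q$ is not settled here.

## References

[1] T. Ayyildiz Akoglu, J. D. Hauenstein, A. Szanto, Certifying solutions to overdetermined and singular polynomial systems over $\mathbb Q$, J. Symbolic Comput. 84 (2018) 147–171.

[2] C. Berbain, H. Gilbert, J. Patarin, QUAD: a practical stream cipher with provable security, in: EUROCRYPT 2006, Lecture Notes in Comput. Sci. 4004, Springer, 2006, 109–128.

[3] J. Blömer, Computing sums of radicals in polynomial time, in: Proc. 32nd FOCS, 1991, 670–677.

[4] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, 1998.

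[5] P. Bürgisser, T. Lickteig, M. Shub, Test complexity of generic polynomials, J. Complexity 8 (1992) 203–215.

[6] Q. Cheng, On the ultimate complexity of factorials, Theoret. Comput. Sci. 326 (2004) 419–429.

[7] F. Cucker, $\mathrm P_{\mathbb R}\ne\mathrm{NC}_{\mathbb R}$, J. Complexity 8 (1992) 230–238.

[8] J.-P. Dedieu, M.-H. Kim, Newton's method for analytic systems of equations with constant rank derivatives, J. Complexity 18 (2002) 187–209.

[9] J.-P. Dedieu, M. Shub, Newton's method for overdetermined systems of equations, Math. Comp. 69 (2000) 1099–1115.

[10] T. Duff, N. Hein, F. Sottile, Certification for polynomial systems via square subsystems, arXiv:1812.02851.

[11] P. Erdős, A. Rényi, Probabilistic methods in group theory, J. Analyse Math. 14 (1965) 127–138.

[12] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, Discriminants, Resultants, and Multidimensional Determinants, Birkhäuser, 1994.

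[13] J. D. Hauenstein, F. Sottile, Algorithm 921: alphaCertified: certifying solutions to polynomial systems, ACM Trans. Math. Software 38 (2012), Article 28; arXiv:1011.1091.

[14] W. M. Häußler, A Kantorovich-type convergence analysis for the Gauss-Newton-method, Numer. Math. 48 (1986) 119–125.

[15] C. Li, N. Hu, J.-H. Wang, Convergence behavior of Gauss-Newton's method and extensions of the Smale point estimate theory, J. Complexity 26 (2010) 268–295.

[16] R. J. Lipton, Straight-line complexity and integer factorization, in: Algorithmic Number Theory, Lecture Notes in Comput. Sci. 877, Springer, 1994, 71–79.

[17] M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, Math. Programming 77 (1997) 129–162.

[18] J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, J. ACM 27 (1980) 701–717.

[19] M. Shub, Some remarks on Bezout's theorem and complexity theory, in: From Topology to Computation: Proceedings of the Smalefest, Springer, 1993, 443–455.

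[20] M. Shub, S. Smale, On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?", Duke Math. J. 81 (1995) 47–54.

[21] M. Shub, S. Smale, Complexity of Bezout's theorem IV: probability of success; extensions, SIAM J. Numer. Anal. 33 (1996) 128–148.

[22] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines: New Directions in Pure, Applied, and Computational Mathematics, Springer, 1986, 185–196.

[23] S. Smale, Mathematical problems for the next century, Math. Intelligencer 20 (2) (1998) 7–15.

[24] P. Tiwari, A problem that is easier to solve on the unit-cost algebraic RAM, J. Complexity 8 (1992) 393–397.
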